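# Exact Error Bounds and Lipschitz Constants for Best Uniform Approximation from Boundedly Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bartelt and Li computed the uniform Hausdorff strong unicity constant $\Gamma$ and the Lipschitz constant $\Lambda$ of the metric projection onto a one-dimensional subspace of the real space $C_0(T)$. We give exact variational formulas for both constants, in terms of normal measures, for every boundedly compact convex set with more than one point. Uniqueness of best approximations is not assumed. For a finite-dimensional polyhedral set, the formulas reduce to explicit expressions in finitely supported measures, and to finite maxima when $T$ is finite. This settles the polyhedral case left open by Bartelt and Li. For a proper finite-dimensional subspace, Haar or not, $1/\Gamma$ and $\Lambda$ are suprema of norms of interpolation projections of two kinds. For subspaces on a finite set, we also determine exactly when $\Lambda=2/\Gamma$.

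**Keywords**—Error bounds, Lipschitz constants, Metric projections, Strong uniqueness, Convex sets, Circuits.

## 1. INTRODUCTION

Let $T$ be a locally compact Hausdorff space, and let $C_0(T)$ be the space of real continuous functions on $T$ vanishing at infinity, with the supremum norm. Given $G\subset C_0(T)$ and $f\in C_0(T)$, we study the problem

$$\min_{g\in G}\|f-g\|. \tag{1}$$

Write $d(f)$ for its value and $P_G(f)$ for its solution set. An error estimate bounds the distance from a nearly optimal $g$ to $P_G(f)$. A stability estimate bounds the movement of $P_G(f)$ when $f$ changes. The best linear estimates that hold uniformly in $f$ are governed by the uniform Hausdorff strong unicity constant and the Lipschitz constant,

$$\Gamma:=\inf\left\{\frac{\|f-g\|-d(f)}{\operatorname{dist}(g,P_G(f))}: f\in C_0(T),\ g\in G\setminus P_G(f)\right\}, \tag{2}$$

$$\Lambda:=\sup\left\{\frac{\mathrm H(P_G(f),P_G(h))}{\|f-h\|}: f,h\in C_0(T),\ f\ne h\right\}, \tag{3}$$

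where $\mathrm H$ is the Hausdorff distance. These are the constants considered by Bartelt and Li [1]. See [2] for a survey of strong uniqueness.

Much is known about their finiteness. The inequality $\Lambda\le 2/\Gamma$ is due to Cheney [3] and Park [4]. For a finite-dimensional subspace $G$, Li [5] proved the equivalence of the following conditions (see also Berdyshev [6]):

(a) $\Gamma>0$;

(b) $\Lambda<\infty$;

(c) $\{x:g(x)\ne0\}$ is compact for every $g\in G$.

Conditions (a) and (b) also hold for every polyhedral set when $T$ is finite [7].

Less is known about exact values. Bartelt and Li [1] found both constants for one-dimensional subspaces, and $\Gamma$ for line segments. They showed that $\Lambda=2/\Gamma$ for one-dimensional non-Haar subspaces, and they left higher dimensions and polyhedral sets open. For a Haar subspace on a finite set, $\Lambda$ is the largest norm of a levelled interpolation operator. Damelin and Werman [8, formula (1)] deduce this from work of Finzel [9] and evaluate it for polynomials. For Haar subspaces, local Lipschitz constants are characterized in [10], and the use of interpolating elements to estimate strong unicity constants goes back to Cline [11].

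There is a parallel theory in linear programming. Sharp constants for linear systems appear in [12,13], and error bounds in terms of circuits are surveyed in [14]. Camacho, Cánovas, Gfrerer and Parra [15] determine the Lipschitz constant of the solution set of a linear program under arbitrary perturbations of the right-hand side. That is a different quantity from (3). In (1), each value $f(x)$ enters two constraints with opposite signs, and the constraints defining $G$ do not move.

We work under the following hypothesis, which covers every finite-dimensional closed convex set and every compact convex set with more than one point.

**ASSUMPTION 1.** *The set $G\subset C_0(T)$ is convex, has more than one point, and is boundedly compact, that is, its intersection with each closed ball is compact.*

To state the results, let $\mathcal M$ be the set of nonzero finite signed Radon measures on $T$ whose positive and negative parts have disjoint compact supports. *When $G$ is finite-dimensional, we include in $\mathcal M$ only measures of finite support.* For $\nu\in\mathcal M$, let $S_\nu$ be its support and $\sigma_\nu:S_\nu\to\{-1,1\}$ its sign, which is continuous. Put $\nu(v):=\int v\,d\nu$ and

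$$m_\nu(v):=\max_{x\in S_\nu}\sigma_\nu(x)v(x).$$

Two measures $\mu,\nu\in\mathcal M$ are *compatible* if $\sigma_\mu=\sigma_\nu$ on $S_\mu\cap S_\nu$. The set of *normal measures* at $p\in G$ is

$$N(p):=\{\nu\in\mathcal M:\nu(u)\le\nu(p)\text{ for all }u\in G\}.$$

If $\nu\in N(p)$ and $u\in G$, then $\int\sigma_\nu(p-u)\,d|\nu|\ge0$. Hence

$$m_\nu(p-u)\ge0,\quad\text{with equality only if }u=p\text{ on }S_\nu. \tag{4}$$

Define

$$\kappa:=\sup\frac{m_\nu(g-p)}{m_\nu(p-g)},\qquad 
\lambda:=\sup\frac{2\,m_\nu(g-p)}{m_\nu(p-g)+m_\mu(g-p)}. \tag{5}$$

Both suprema run over $g,p\in G$ and $\nu\in N(p)$ with $m_\nu(g-p)>0$. The second also runs over all $\mu\in N(g)$ compatible with $\nu$. The denominators are positive by (4), and an empty supremum is $0$. Finally, set $\theta:=1$ if $G$ is a Chebyshev set, meaning that every $P_G(f)$ is a singleton, and $\theta:=2$ otherwise. Our main results, Theorems 5 and 11, are the identities

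$$\frac1\Gamma=\max\{1,\kappa\},\qquad \Lambda=\max\{\theta,\lambda\}, \tag{6}$$

in which the value $+\infty$ is allowed.

In (6), the data functions and the distances to solution sets have been eliminated, but a supremum over normals remains. For polyhedral $G$, we reduce it to explicit expressions in measures with at most $\dim G+2$ atoms (Theorems 6 and 12). For subspaces, these expressions become norms of linear projections (Corollary 7 and Theorem 13). The formulas of [1] for one-dimensional subspaces and the Haar formula of [8,9] are special cases. The identity $\Lambda=2/\Gamma$ can fail for non-Haar subspaces of higher dimension, and Corollary 14 says when it holds on a finite set.

Section 2 treats $\Gamma$. Section 3 treats $\Lambda$ and ends with three examples. The functions that prove sharpness are constructed in Section 4, independently of the theorems in Sections 2 and 3.

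## 2. HAUSDORFF STRONG UNICITY

We begin with a characterization of $P_G(h)$ by normal measures. Lemmas 2 and 3 are forms of the classical Kolmogorov criterion, whose strong version [16] also involves maxima of the type $m_\nu$. The main step is Lemma 4, which reads both sides of an error estimate from a single normal measure.

For $e\ge d(h)$, put $K(h,e):=\{u\in G:\|h-u\|\le e\}$. These sets are nonempty and compact, and they decrease to $P_G(h)$ as $e\downarrow d(h)$. Consequently,

$$\text{each open set containing }P_G(h)\text{ contains }K(h,e)\text{ for some }e>d(h). \tag{7}$$

We also use the usual descent property of the supremum norm. If $v,w\in C_0(T)$, $w\neq0$, and $vw>0$ wherever $|w|=\|w\|$, then

$$\|w-tv\|<\|w\|\quad\text{for all small }t>0. \tag{8}$$

**LEMMA 2.** *Let $p\in G$, let $E\subset T$ be nonempty and compact, and let $\sigma:E\to\{-1,1\}$ be continuous. Suppose that no $u\in G$ satisfies $\sigma(u-p)>0$ throughout $E$. Then there is $\nu\in N(p)$ with $S_\nu\subset E$ and $\sigma_\nu=\sigma$ on $S_\nu$.*

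PROOF. The convex set $\{\sigma(u-p)|_E:u\in G\}$ misses the open cone of strictly positive functions in $C(E)$. Separation gives a Radon probability measure $\rho$ on $E$ with $\int\sigma(u-p)\,d\rho\le0$ for all $u\in G$. Take $\nu=\sigma\rho$.

If $G$ lies in a finite-dimensional subspace $V$, then $\nu|_V$ belongs to the convex hull of the compact set $\{\sigma(x)\delta_x|_V:x\in E\}$. So $\rho$ can be chosen with finite support. ∎

**LEMMA 3.** *Let $p\in G$, $h\in C_0(T)$ and $e:=\|h-p\|>0$. Then $p\in P_G(h)$ if and only if there is $\nu\in N(p)$ with $h-p=e\sigma_\nu$ on $S_\nu$. For such a measure,*

$$m_\nu(p-u)\le\|h-u\|-e\qquad(u\in G), \tag{9}$$

*and every element of $P_G(h)$ agrees with $p$ on $S_\nu$.*

We call $\nu$ a *certificate* for $(h,p)$.

PROOF. If $\nu$ exists, then $\sigma_\nu(p-u)=\sigma_\nu(h-u)-e$ on $S_\nu$, which gives (9). The optimality of $p$ and the last assertion follow from (4).

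Conversely, let $p\in P_G(h)$. By (8), Lemma 2 applies to $E=\{x:|(h-p)(x)|=e\}$ and $\sigma=(h-p)/e$. ∎

**LEMMA 4.** *Let $g\in G$, $h\in C_0(T)$ and $e>d(h)$. Let $p$ be a point of $K(h,e)$ nearest to $g$, and suppose that*

$$r:=\|g-p\|>\max\{0,\|h-g\|-e\}.$$

*Then there is $\nu\in N(p)$ such that each $x\in S_\nu$ satisfies*

$$\sigma_\nu(x)(g-p)(x)=r\quad\text{or}\quad\sigma_\nu(x)(h-p)(x)=e. \tag{10}$$

*Moreover, $m_\nu(g-p)=r$ and $m_\nu(p-g)\le\|h-g\|-e$.*

PROOF. Consider the compact sets

$$E^\pm:=\{x:\pm(g-p)(x)=r\}\cup\{x:\pm(h-p)(x)=e\}.$$

At a common point of $E^+$ and $E^-$ we would have $|h-g|=r+e$, contrary to the hypothesis. So $\sigma:=\pm1$ on $E^\pm$ is a continuous function on the nonempty set $E:=E^+\cup E^-$.

Suppose that $u\in G$ and $\sigma(u-p)>0$ on $E$. For small $t>0$, the point $p+t(u-p)$ belongs to $K(h,e)$, by (8) if $\|h-p\|=e$ and by continuity otherwise. By (8), it is also closer to $g$ than $p$ is. This is impossible, so Lemma 2 gives $\nu\in N(p)$ satisfying (10).

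If the second alternative in (10) held on all of $S_\nu$, Lemma 3 would give $d(h)=e$. Hence the first alternative occurs, and $m_\nu(g-p)=r$.

Finally, $r>0$ implies $\|h-g\|-e>0$. The number $\sigma_\nu(x)(p-g)(x)$ equals $-r$ under the first alternative and $\sigma_\nu(x)(h-g)(x)-e$ under the second. This proves the last inequality. ∎

**THEOREM 5.** *Under Assumption 1, $\ 1/\Gamma=\max\{1,\kappa\}$.*

PROOF. For the upper bound we may assume $\kappa<\infty$. Let $g\in G\setminus P_G(h)$ and $d(h)<e<\|h-g\|$, and put $r=\operatorname{dist}(g,K(h,e))$. Either $r\le\|h-g\|-e$, or Lemma 4 gives

$$r=m_\nu(g-p)\le\kappa\, m_\nu(p-g)\le\kappa(\|h-g\|-e).$$

Letting $e\downarrow d(h)$ and using (7), we obtain $1/\Gamma\le\max\{1,\kappa\}$.

Taking $f\in G$ in (2) shows that $\Gamma\le1$. Now let $g,p,\nu$ be as in (5). Apply Proposition 19 with $X=\emptyset$, $Y=S_\nu$, $\sigma=\sigma_\nu$, $A=m_\nu(p-g)$ and $B=0$. It gives a function $h$ such that $\nu$ is a certificate for $(h,p)$ and

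$$\|h-g\|-d(h)\le m_\nu(p-g).$$

By Lemma 3, $\operatorname{dist}(g,P_G(h))\ge m_\nu(g-p)>0$. Therefore $1/\Gamma\ge\kappa$. ∎

Suppose now that $G$ is *polyhedral*, that is, the intersection of a finite-dimensional subspace with finitely many closed half-spaces. In this setting all measures have finite support. We write

$$\nu=\sum_x\nu_x\delta_x,\qquad\|\nu\|=\sum_x|\nu_x|,\qquad\nu^y:=\nu-\nu_y\delta_y.$$

Faces are nonempty and include $G$ itself. For a face $F$, put

$$V_F:=\operatorname{span}(F-F),\qquad N_F:=\bigcap_{p\in F}N(p).$$

Every member of $N_F$ annihilates $V_F$. A *circuit* of a finite-dimensional subspace is a nonzero annihilating measure with minimal support. It is determined by its support up to a scalar factor.

We need the following property of polyhedra.

**(P)** *If $F\neq\emptyset$ is the set of maximizers of $\nu$ on $G$ and $\beta$ annihilates $V_F$, then, for all small $|t|$, every point of $F$ maximizes $\nu+t\beta$ on $G$.*

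To see this, write $G=\operatorname{conv}\{u_i\}+\operatorname{cone}\{w_j\}$ with finitely many generators, and fix $p\in F$. Each of the vectors $u_i-p$ and $w_j$ either has a negative value under $\nu$ or lies in $V_F$. So $\nu+t\beta$ is nonpositive on all of them for small $|t|$, and it is constant on $F$.

**THEOREM 6.** *If $G$ is polyhedral, then*

$$\frac1\Gamma=\max\left\{1,\ \sup\frac{\|\nu^y\|}{|\nu_y|}\right\}, \tag{11}$$

*where the supremum runs over all faces $F$, all circuits $\nu$ of $V_F$ that belong to $N_F$, and all $y\in S_\nu$.*

PROOF. We show that the supremum equals $\kappa$. By Proposition 20(a), it is at most $\kappa$.

Conversely, let $g,p,\nu$ be as in (5), and choose $y\in S_\nu$ with $\sigma_\nu(y)(g-p)(y)=m_\nu(g-p)$. The set

$$\{\xi\in N(p):S_\xi\subset S_\nu,\ \ \sigma_\nu(x)\xi_x\ge0\text{ for }x\in S_\nu,\ \ \xi_y=\sigma_\nu(y)\}$$

is nonempty, closed and convex, and it contains no line. Let $\xi$ be an extreme point of it, and let $F$ be the face on which $\xi$ attains its maximum over $G$. Then $p\in F$ and $\xi\in N_F$.

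If a nonzero measure $\beta$ on $S_\xi\setminus\{y\}$ annihilated $V_F$, then by (P) both $\xi+t\beta$ and $\xi-t\beta$ would lie in this set for small $t>0$. So no such $\beta$ exists, and $\xi$ is a circuit of $V_F$. Finally,

$$0\le\xi(p-g)\le-m_\nu(g-p)+\|\xi^y\|\,m_\nu(p-g).$$

Since $|\xi_y|=1$, the supremum in (11) is at least $\kappa$. ∎

Let $G$ be an $n$-dimensional subspace. An $n$-point set $Z\subset T$ is *unisolvent* if no nonzero element of $G$ vanishes on it. In that case, let $I_Zf$ be the element of $G$ that equals $f$ on $Z$. For finite $T$, the upper bound for $1/\Gamma$ in the next corollary is a circuit estimate of the kind surveyed in [14].

**COROLLARY 7.** *If $G$ is a nonzero finite-dimensional subspace, then*

$$1/\Gamma=\sup\{\|I_Z\|:Z\text{ is unisolvent}\}.$$

PROOF. Write $I_Zf=\sum_{x\in Z}f(x)\ell_x$, so that $\|I_Z\|=\sup_y\sum_{x\in Z}|\ell_x(y)|$. For $y\in Z$ the sum is $1$. For $y\notin Z$ it is $\|\nu^y\|/|\nu_y|$, where $\nu$ is the circuit $\delta_y-\sum_{x\in Z}\ell_x(y)\delta_x$.

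Up to scaling, every pair consisting of a circuit $\nu$ and a point $y\in S_\nu$ arises in this way, because $S_\nu\setminus\{y\}$ extends to a unisolvent set. The only face is $G$, and $N_G$ contains all circuits. Now apply (11). ∎

## 3. LIPSCHITZ CONSTANTS

In the Haar case, the proof in [1] uses the Gâteaux derivative of $P_G$ and a local-to-global principle for lower semicontinuous mappings [17]. Under Assumption 1, $P_G$ may be set-valued, and its lower semicontinuity is not known in advance. We keep the passage from local to global estimates, but we bound the distance from a fixed $g\in P_G(f)$ to $P_G(h)$ for $h$ near $f$.

The estimate comes from comparing two compatible normal measures. If $\lambda<\infty$, then (4) and (5) give

$$2m_\nu(g-p)\le\lambda\,\bigl(m_\nu(p-g)+m_\mu(g-p)\bigr) \tag{12}$$

for all compatible $\mu\in N(g)$ and $\nu\in N(p)$. When $\mu=\nu$, the sum on the right is the oscillation of $\sigma_\nu(p-g)$ on $S_\nu$. This oscillation appears for polynomials in [8, Lemma 2.1].

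We first account for the term $\theta$ in (6).

**LEMMA 8.** *The set $G$ fails to be Chebyshev if and only if there are distinct $g,p\in G$ and $\nu\in N(p)$ with $g=p$ on $S_\nu$. In all cases, $\Lambda\ge\theta$.*

PROOF. If some $P_G(h)$ contains distinct points $g,p$, Lemma 3 supplies $\nu$. Conversely, given $g,p,\nu$, Proposition 19 with $X=\emptyset$, $Y=S_\nu$, $\sigma=\sigma_\nu$ and $A=B=0$ gives $h$ with $g,p\in P_G(h)$.

Taking $f,h\in G$ in (3) shows that $\Lambda\ge1$. If $G$ is not Chebyshev, take $g,p,\nu$ as above, and note that $\nu\in N(g)$. Choose $y$ with $A:=|(p-g)(y)|>0$. Apply Proposition 19 with $X=S_\nu$, $Y=S_\nu\cup\{y\}$ and $B=0$, where $\sigma=\sigma_\nu$ on $S_\nu$ and $\sigma(y)=\operatorname{sgn}(p-g)(y)$.

By Lemma 3, the resulting functions satisfy $g\in P_G(f)$ and $p\in P_G(h)$. Also $\|f-h\|\le A/2$. Every $u\in P_G(h)$ has

$$\sigma(y)(h-u)(y)\le d(h)=\sigma(y)(h-p)(y),$$

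so $\sigma(y)(u-g)(y)\ge A$. Thus $\operatorname{dist}(g,P_G(h))\ge A$, and $\Lambda\ge2$. ∎

For Chebyshev sets, (12) improves to an estimate on all of $T$.

**LEMMA 9.** *Suppose that $G$ is Chebyshev and $\lambda<\infty$. If $\mu\in N(g)$ and $\nu\in N(p)$ are compatible, then*

$$2\|g-p\|\le\lambda\,\bigl(m_\nu(p-g)+m_\mu(g-p)\bigr).$$

PROOF. Assume $g\ne p$, and choose $y\in T$ and $s=\pm1$ with $s(g-p)(y)=\|g-p\|$. Interchanging $(g,\mu)$ and $(p,\nu)$ reverses $s$ and leaves the assertion unchanged. We may therefore assume that each of $\sigma_\mu(y)$ and $\sigma_\nu(y)$ equals $s$ if it is defined. If $y\in S_\nu$, the assertion is (12). So let $y\notin S_\nu$.

For $\eta>0$, put $D_\eta:=\{u\in G:m_\nu(p-u)\le\eta\}$. These closed convex sets decrease to $\{p\}$ as $\eta\downarrow0$, by (4) and Lemma 8. For each $\rho>0$, the compact set $\{u\in D_\eta:\|u-p\|=\rho\}$ is therefore empty for small $\eta$. By convexity, $D_\eta$ then lies in the ball of radius $\rho$ about $p$. Hence, for small $\eta$, the function $u\mapsto su(y)$ has a maximizer $p_\eta$ on $D_\eta$, and $p_\eta\to p$.

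Let

$$E:=\{y\}\cup\{x\in S_\nu:\sigma_\nu(x)(p-p_\eta)(x)=\eta\},$$

with $\sigma(y)=s$ and $\sigma=\sigma_\nu$ on the rest of $E$. If some $u\in G$ had $\sigma(u-p_\eta)>0$ on $E$, a short step from $p_\eta$ towards $u$ would stay in $D_\eta$ and increase the maximized function. So Lemma 2 gives $\nu_\eta\in N(p_\eta)$ supported in $E$, with sign $\sigma$.

The support of $\nu_\eta$ contains $y$, since otherwise $m_{\nu_\eta}(p_\eta-p)=-\eta$, contrary to (4). Moreover, $\nu_\eta$ is compatible with $\mu$. By (12),

$$2s(g-p_\eta)(y)\le\lambda\Bigl(\max\{m_\nu(p_\eta-g),\ s(p_\eta-g)(y)\}+m_\mu(g-p_\eta)\Bigr).$$

Let $\eta\downarrow0$, and note that $s(p-g)(y)<0\le m_\nu(p-g)$. ∎

**LEMMA 10.** *Suppose that $L:=\max\{\theta,\lambda\}<\infty$. If $f\notin G$ and $g\in P_G(f)$, then*

$$\operatorname{dist}(g,P_G(h))\le L\|f-h\|$$

*for all $h$ sufficiently close to $f$.*

PROOF. Put $d=d(f)>0$, and let $\mu$ be a certificate for $(f,g)$. By Lemma 3 and (7), there is $\delta\in(0,d/2)$ such that $|u-g|<d/2$ on $S_\mu$ for every $u\in K(f,d+3\delta)$. Let $0<\epsilon:=\|f-h\|\le\delta$. Then $|d(h)-d|\le\epsilon$, so $d(h)>0$.

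Suppose that $d(h)\le e\le d(h)+\epsilon$ and $u\in K(h,e)$. Then $\|f-u\|\le e+\epsilon\le d+3\epsilon$. Consequently,

$$\sigma_\mu(h-u)\ge d-\epsilon-|u-g|>0\quad\text{on }S_\mu. \tag{13}$$

By (9) and the triangle inequality, we also have

$$m_\mu(g-u)\le\epsilon+e-d,\qquad\|h-g\|-e\le\epsilon+d-e\le2\epsilon. \tag{14}$$

First take any $p\in P_G(h)$, with a certificate $\nu$. By (13), $\mu$ and $\nu$ are compatible. By (9) and (14) with $e=d(h)$,

$$m_\nu(p-g)+m_\mu(g-p)\le2\epsilon.$$

If $G$ is Chebyshev, Lemma 9 finishes the proof. Otherwise $L\ge2$, and (12), with $(g,\mu)$ and $(p,\nu)$ interchanged, gives

$$m_\mu(p-g)\le\lambda\epsilon\qquad\text{for all }p\in P_G(h). \tag{15}$$

Suppose, for a contradiction, that $L\epsilon<\rho<\operatorname{dist}(g,P_G(h))$ for some $\rho$. By (7) and (15), we can choose $e\in(d(h),d(h)+\epsilon]$ so that

$$m_\mu(u-g)<\rho<\|u-g\|\qquad\text{for all }u\in K(h,e). \tag{16}$$

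Now let $p$ be a point of $K(h,e)$ nearest to $g$. Since $r:=\|g-p\|>\rho>2\epsilon$, (14) shows that Lemma 4 applies. Let $\nu$ be the measure it provides.

This measure is compatible with $\mu$. Indeed, if the signs were opposite at some $x\in S_\mu\cap S_\nu$, the first alternative in (10) would contradict (16), and the second would contradict (13). So Lemma 4, (12) and (14) give

$$2r=2m_\nu(g-p)\le\lambda\bigl((\epsilon+d-e)+(\epsilon+e-d)\bigr)=2\lambda\epsilon.$$

This contradicts $r>L\epsilon$. ∎

**THEOREM 11.** *Under Assumption 1, $\ \Lambda=\max\{\theta,\lambda\}$.*

PROOF. Let $g,p,\mu,\nu$ be as in (5). Apply Proposition 19 with $X=S_\mu$, $Y=S_\nu$, the common sign of $\mu$ and $\nu$, $A=m_\nu(p-g)$ and $B=m_\mu(g-p)$. We obtain $f,h$ such that $\mu$ is a certificate for $(f,g)$, $\nu$ is a certificate for $(h,p)$, and $\|f-h\|\le(A+B)/2$. By Lemma 3,

$$\mathrm H(P_G(f),P_G(h))\ge\operatorname{dist}(g,P_G(h))\ge m_\nu(g-p)>0.$$

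Hence $\Lambda\ge\lambda$. Together with Lemma 8, this gives $\Lambda\ge L:=\max\{\theta,\lambda\}$.

For the reverse inequality, assume $L<\infty$. Given $f_0,f_1\in C_0(T)$, put $f_t=(1-t)f_0+tf_1$ and $\epsilon=\|f_0-f_1\|$.

Suppose first that the segment misses $G$, and fix $g\in P_G(f_0)$. The set

$$\{t\in[0,1]:\operatorname{dist}(g,P_G(f_t))\le L\epsilon t\}$$

contains $0$. It is closed, because $G$ is boundedly compact and $P_G$ has a closed graph. Let $t^*$ be its largest element. If $t^*<1$, we obtain a larger element by applying Lemma 10 to $f_{t^*}$ and a point of $P_G(f_{t^*})$ nearest to $g$. So $t^*=1$. By symmetry, $\mathrm H(P_G(f_0),P_G(f_1))\le L\epsilon$.

If the segment meets $G$, then $\{t\in[0,1]:f_t\in G\}$ is an interval $[t_1,t_2]$, on which $P_G(f_t)=\{f_t\}$. The map $t\mapsto P_G(f_t)$ is thus $L\epsilon$-Lipschitz on each of $[0,t_1)$, $[t_1,t_2]$ and $(t_2,1]$. It is continuous at $t_1$ and $t_2$, since $\mathrm H(\{f\},P_G(h))\le2\|f-h\|$ for $f\in G$. Hence it is $L\epsilon$-Lipschitz on $[0,1]$. ∎

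Since $\lambda\le2\kappa$, Theorems 5 and 11 contain the inequality $\Lambda\le2/\Gamma$.

We next evaluate $\lambda$ for polyhedral $G$. A triple $(\mu,\nu,y)$ is *admissible* for a face $F$ if

- $\mu,\nu\in N_F$ are compatible, $\|\mu\|=1$, and $y\in S_\nu$;
- every measure on $R:=S_\mu\cup(S_\nu\setminus\{y\})$ that annihilates $V_F$ is a multiple of $\mu$.

In particular, $\mu$ is a circuit of $V_F$, and $R$ has at most $\dim F+1$ points. Let $\sigma$ be the common sign of $\mu$ and $\nu$ on $S_\mu\cup S_\nu$, and put

$$a(\mu,\nu,y):=\frac{\|\nu^y\|\,\mu-\nu^y}{\nu_y}.$$

Since $\mu(\sigma)=1$, this is the unique measure $a$ on $R$ satisfying the linear system

$$a(v)=v(y)\quad(v\in V_F),\qquad a(\sigma)=0. \tag{17}$$

If $y\in S_\mu$, then $a=\delta_y-\sigma(y)\mu$, and $\|a\|=2(1-|\mu_y|)<2$.

**THEOREM 12.** *If $G$ is polyhedral, then*

$$\Lambda=\max\left\{\theta,\ \sup\frac{\bigl\|\,\nu^y-\|\nu^y\|\,\mu\,\bigr\|}{|\nu_y|}\right\}, \tag{18}$$

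*where the supremum runs over all faces and their admissible triples. Here $\theta=2$ if and only if, for some face $F$ and some $\nu\in N_F$, a nonzero element of $V_F$ vanishes on $S_\nu$. If $T$ is finite, the quotients in (11) and (18) take only finitely many values.*

PROOF. The description of $\theta$ follows from Lemma 8. In one direction, take the face on which $\nu$ is maximal. In the other, move a relative interior point of $F$ along the given element of $V_F$. The last assertion holds because, for finite $T$, there are finitely many faces, finitely many circuits up to scaling, and finitely many systems (17).

Let $\lambda'$ be the supremum in (18). By Theorem 11, it remains to show that $\lambda=\lambda'$. Proposition 20(b) gives $\lambda\ge\lambda'$.

For the converse, take compatible measures $\mu_0\in N(g)$ and $\nu_0\in N(p)$ of norm one, with $m_{\nu_0}(g-p)>0$. Let $\sigma$ be their common sign on the finite set $U:=S_{\mu_0}\cup S_{\nu_0}$. Choose $y\in S_{\nu_0}$ at which $m_{\nu_0}(g-p)$ is attained, and put $s=\sigma(y)$. As in the proof of Theorem 11, there are $f,h$ such that $\mu_0$ and $\nu_0$ are certificates for $(f,g)$ and $(h,p)$, and

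$$2\|f-h\|\le m_{\nu_0}(p-g)+m_{\mu_0}(g-p).$$

So it suffices to prove

$$s(g-p)(y)\le\lambda'\|f-h\|. \tag{19}$$

*Step 1: a parametric linear program.* For $b\in\mathbb R^U$ and $\tau\ge0$, consider

$$W_\tau(b):=\inf\{t-\tau su(y):u\in G,\ t\in\mathbb R,\ \sigma(b-u)\le t\text{ on }U\}. \tag{20}$$

Let $\Delta$ be the set of measures $\alpha$ on $U$ with $\sigma(x)\alpha_x\ge0$ for all $x$ and $\alpha(\sigma)=1$. For $\alpha\in\Delta$ and feasible $(u,t)$,

$$t-\tau su(y)\ge\alpha(b)-(\alpha+\tau s\delta_y)(u). \tag{21}$$

If $\tau\le\tau_0:=|(\nu_0)_y|$, we may take $\alpha=(1+\tau)\nu_0-\tau s\delta_y$, which shows that (20) is bounded below. For these $\tau$, the program is therefore solvable for every $b$, and $W_\tau$ is finite, convex and piecewise affine.

By linear programming duality, a feasible pair $(u,t)$ is optimal if and only if it has a *multiplier*. This is a measure $\alpha\in\Delta$, supported where $\sigma(b-u)=t$, such that $u$ maximizes $\alpha+\tau s\delta_y$ on $G$. By (21), every multiplier is a subgradient of $W_\tau$ at $b$.

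We can fix $\tau\in(0,\tau_0/2]$ so that, for every $b$, each solution for the parameter $2\tau$ is a solution for all parameters in $[0,2\tau]$. This is a uniform form of the perturbation principle of Mangasarian and Meyer [18]. To verify it, note that the nonnegative parameters for which a given feasible point is optimal form a closed interval, determined by the normal cone of the feasible set at that point. Only finitely many such cones occur as $b$ and the point vary. It is enough to take $2\tau$ smaller than all positive left endpoints of these intervals.

*Step 2: reduction to a gradient estimate.* Put $\psi:=(W_0-W_\tau)/\tau$. If $(u,t)$ solves (20) for the parameter $2\tau$, then $\psi(b)=su(y)$.

For $b=f|_U$ and parameter $0$, the pair $(g,d(f))$ has the multiplier $\mu_0$. Hence $W_0(b)=d(f)$ and $W_\tau(b)\le d(f)-\tau sg(y)$, so $\psi(f|_U)\ge sg(y)$.

For $b=h|_U$, we have in the same way $W_0(b)=d(h)$. Every solution $(u,d(h))$ for the parameter $0$ satisfies $m_{\nu_0}(p-u)\le0$, and therefore $u(y)=p(y)$ by (4). So $\psi(h|_U)=sp(y)$, and

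$$s(g-p)(y)\le\psi(f|_U)-\psi(h|_U).$$

The function $\psi$ is continuous and piecewise affine. Thus (19) will follow once we show that $\|\nabla\psi(b)\|_1\le\lambda'$ wherever $W_0$ and $W_\tau$ are both differentiable.

*Step 3: identification of the gradient.* At such a point $b$, take a solution $(u,t)$ for the parameter $2\tau$. Let $\mu$ and $\alpha'$ be multipliers of $(u,t)$ for the parameters $0$ and $2\tau$. Then $\alpha:=(\mu+\alpha')/2$ is a multiplier for $\tau$, we have $S_\mu\subset S_\alpha$, and

$$\nabla\psi(b)=(\mu-\alpha)/\tau.$$

Put $\nu:=\alpha+\tau s\delta_y$, and let $F$ be the face on which $\nu$ is maximal. Then $u\in F$. The measure $\nu$ is the mean of $\mu$ and $\alpha'+2\tau s\delta_y$, and $u$ maximizes both of these. Hence $\mu,\nu\in N_F$.

Suppose that $\beta$ is a measure on $S_\alpha$ that annihilates $V_F$ and has $\beta(\sigma)=0$. By (P), $\alpha+\eta\beta$ is a multiplier for $\tau$ when $|\eta|$ is small. Since $W_\tau$ has only one subgradient at $b$, it follows that $\beta=0$.

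Therefore every measure on $S_\alpha$ that annihilates $V_F$ is a multiple of $\mu$, and $(\mu,\nu,y)$ is admissible for $F$. Moreover, $s(\mu-\alpha)/\tau$ and $a(\mu,\nu,y)$ are both supported in $S_\alpha$ and both satisfy (17), so they are equal. Thus $\|\nabla\psi(b)\|_1=\|a(\mu,\nu,y)\|\le\lambda'$. ∎

Now let $G\ne C_0(T)$ be a subspace of dimension $n\ge1$. It is a Haar subspace exactly when every circuit has $n+1$ points in its support. By Lemma 8, this is equivalent to $\theta=1$.

Let $R\subset T$ have $n+1$ points and contain a unisolvent set. The annihilating measures on $R$ form a line. Choose one of them, $\mu$, with $\|\mu\|=1$, and let $\sigma:R\to\{-1,1\}$ be *any* extension of $\sigma_\mu$. We call $(R,\sigma)$ a *signed reference*. The *levelled interpolant* $Q_{R,\sigma}f$ is the unique element of $G$ with

$$Q_{R,\sigma}f=f-\mu(f)\sigma\quad\text{on }R.$$

The operator $Q_{R,\sigma}$ is a linear projection onto $G$. In the Haar case, $S_\mu=R$, and these are the operators used in [8]. In general, the signs on $R\setminus S_\mu$ are free.

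**THEOREM 13.** *If $G$ is a nonzero proper finite-dimensional subspace of $C_0(T)$, then*

$$\Lambda=\sup\{\|Q_{R,\sigma}\|:(R,\sigma)\text{ is a signed reference}\}. \tag{22}$$

PROOF. The functional $f\mapsto(Q_{R,\sigma}f)(y)$ is the unique measure $a$ on $R$ satisfying (17) with $V_F=G$. The norm $\|Q_{R,\sigma}\|$ is the supremum of $\|a\|$ over $y\in T$.

Given an admissible triple, enlarge $S_\mu\cup(S_\nu\setminus\{y\})$ to a signed reference by adding points, with arbitrary signs, each of which raises the rank of the point evaluations on $G$. By uniqueness in (17), $\|a(\mu,\nu,y)\|\le\|Q_{R,\sigma}\|$. Each $Q_{R,\sigma}$ has norm at least $1$. If $G$ is not Haar, some signed reference has a point $y\in R\setminus S_\mu$, and there $a=\delta_y-\sigma(y)\mu$ has norm $2$. By (18), $\Lambda$ is at most the right side of (22).

Conversely, fix $(R,\sigma)$ and $y$. If $y\in R\setminus S_\mu$, then $\|a\|=2=\theta$. If $y\in S_\mu$, then $a=a(\mu,\mu,y)$. In both cases $\|a\|\le\Lambda$.

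If $y\notin R$, put

$$c:=\sum_{x\in S_\mu}\sigma(x)a_x,\qquad k:=\sum_{x\in R\setminus S_\mu}|a_x|.$$

Since $a(\sigma)=0$, we have $|c|\le k$. For large $M$ and either choice of sign, $\nu:=M\mu\pm(a-\delta_y)$ gives an admissible triple $(\mu,\nu,y)$, with $|\nu_y|=1$ and $\|\nu^y\|=M\pm c+k$. So (18) yields

$$\|a-(c\pm k)\mu\|\le\Lambda.$$

As $c-k\le0\le c+k$, convexity of the norm gives $\|a\|\le\Lambda$. ∎

For $G=\operatorname{span}\{g_1\}$ and distinct points $x_1,x_2$ with $g_1(x_1)\ne0$, one finds

$$\|I_{\{x_1\}}\|=\frac{\|g_1\|}{|g_1(x_1)|},\qquad\|Q_{\{x_1,x_2\},\sigma}\|=\frac{2\|g_1\|}{|g_1(x_1)|+|g_1(x_2)|},$$

whether or not $g_1(x_2)=0$. Thus Corollary 7 recovers [1, Theorem 3], and (22) gives both the non-Haar and the Haar values of $\Lambda$ in [1].

**COROLLARY 14.** *Let $T$ be finite and let $G$ be a nonzero subspace. Then $\Lambda=2/\Gamma$ if and only if one of the following holds:*

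(i) *$\Gamma=1$ and $G$ is not Haar;*

(ii) *there are circuits $\mu,\nu$ with disjoint supports that span all annihilating measures on $S_\mu\cup S_\nu$, and $\|\nu^y\|/|\nu_y|=1/\Gamma$ for some $y\in S_\nu$.*

PROOF. Since $\Gamma\le1$, condition (i) is equivalent to $\theta=2/\Gamma$. It remains to decide when an admissible triple has $\|a\|=2/\Gamma$. This is impossible if $y\in S_\mu$, because then $\|a\|<2$.

If $y\notin S_\mu$, replace $\nu$ by $\nu-t\mu$, where $t=\min_{x\in S_\mu}\nu_x/\mu_x$. The triple remains admissible, and $R$, $\sigma$ and $a$ do not change. Now $\nu$ vanishes at a point of $S_\mu$, so $S_\nu\setminus\{y\}$ carries no nonzero annihilating measure. Hence $\nu$ is a circuit, and

$$\|a\|\le2\|\nu^y\|/|\nu_y|\le2/\Gamma.$$

By compatibility, equality holds throughout exactly when $S_\mu\cap S_\nu=\emptyset$ and $\|\nu^y\|/|\nu_y|=1/\Gamma$. For circuits with disjoint supports and $\|\mu\|=1$, admissibility is the spanning condition in (ii). ∎

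The formulas also extend Li's equivalence (a)–(c) from subspaces to polyhedral sets.

**COROLLARY 15.** *For polyhedral $G$, the following are equivalent: $\Gamma>0$; $\Lambda<\infty$; the set $\{x:v(x)\ne0\}$ is compact for every $v\in V_G$.*

PROOF. The first condition implies the second because $\Lambda\le2/\Gamma$. The face $F=G$ contributes to (18) all the quotients belonging to the subspace $V_G$, so the second condition implies the third by [5].

Under the third condition, [5] and Theorem 6 show that $\|\nu^y\|/|\nu_y|$ is bounded over the circuits of each nonzero $V_F$. It vanishes when $V_F=\{0\}$. There are finitely many faces, so (11) gives $\Gamma>0$. ∎

**EXAMPLE 16.** Let $T=\{1,\dots,q\}^2$ with $q\ge4$, and let $G$ consist of the functions $u(x_1)+w(x_2)$. This subspace is not Haar, and

$$1/\Gamma=2q-1,\qquad\Lambda=4q-8<2/\Gamma.$$

To prove this, regard $T$ as the edge set of the complete bipartite graph $K_{q,q}$. Up to scaling, the circuits are the cycles with alternating coefficients $\pm1$. The annihilating measures on an edge set form a space whose dimension is the cycle rank of that set. The longest cycle has $2q$ edges, so (11) gives $\Gamma$.

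For $\Lambda$, the proof of Corollary 14 lets us assume that $y\notin S_\mu$ and that $\nu$ is a cycle with coefficients $\pm1$. Then $S_\mu\cup S_\nu$ has cycle rank two. If the two cycles share at most one vertex, then $S_\nu$ has at most $2q-4$ edges, and $\|a\|\le4q-10$.

Otherwise, their union consists of three internally disjoint paths with common ends. Say that $i$ edges belong only to $S_\nu$, $j$ only to $S_\mu$, and $k$ to both. Put $l:=\|\nu^y\|=i+k-1$. Counting vertices gives $j+l\le2q$. After multiplication by $\sigma$, the coefficients of $\nu^y-l\mu$ are $1$ on $i-1$ edges, $1-l/(j+k)$ on $k$ edges, and $-l/(j+k)$ on $j$ edges. Their sum is zero. Hence

$$\|a\|=2(i-1)\ \text{ if }l\ge j+k,\qquad\|a\|=\frac{2jl}{j+k}\le2\min\{j,l\}\le2q\ \text{ otherwise}.$$

Since $j+k\ge4$ and $q\ge4$, both values are at most $4q-8$. A Hamiltonian cycle with a chord cutting off a $4$-cycle gives $(i,j,k)=(2q-3,3,1)$ and attains this bound.

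**EXAMPLE 17.** For the simplex $G=\{u\in\mathbb R^q:u\ge0,\ \sum_xu(x)=1\}$ with $q\ge3$,

$$1/\Gamma=q-1,\qquad\Lambda=2q-4.$$

Indeed, let $F$ be the face of vectors supported in a set $J$. The annihilators of $V_F$ are the measures that are constant on $J$. The circuits are the multiples of $\mathbf 1_J:=\sum_{x\in J}\delta_x$ and of $\delta_j$ for $j\notin J$. Taking $J=T$ in (11) gives $\Gamma$.

Consider an admissible triple. If $S_\mu=J$, then $\|a\|<2$ for $y\in J$, and $a=0$ for $y\notin J$. Otherwise $\mu=-\delta_j$ for some $j\notin J$, and $S_\nu\setminus\{y\}$ is a subset of $J\cup\{j\}$ that does not contain $J$. In this case $a=0$ for $y\notin J$, and $\|a\|=2(|J|-1)$ for $y\in J$. The choice $|J|=q-1$ and $\nu=\mathbf 1_J$ gives the maximum $2q-4\ge\theta$.

**EXAMPLE 18.** Let $G$ be the Euclidean unit ball in $(\mathbb R^q,\|\cdot\|_\infty)$, with $q\ge2$. Then $\Gamma=0$ and $\Lambda=2$. So Theorem 11 can give a finite constant when the bound $2/\Gamma$ is infinite.

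Here $N(p)$ is empty at interior points and consists of the positive multiples of $p$ at boundary points. For compatible normals we may assume $g,p\ge0$, after changing the signs of some coordinates. If $g(y)>p(y)$, then $y\in S_\mu$. Hence $m_\nu(g-p)\le m_\mu(g-p)$ in (5), and $\lambda\le2$.

Now take $p=(\cos t,\sin t,0,\dots,0)$ and $g=(\cos2t,\sin2t,0,\dots,0)$. As $t\downarrow0$,

$$m_\nu(g-p)=m_\mu(g-p)\sim t,\qquad m_\nu(p-g)\sim3t^2/2.$$

Thus $\kappa=\infty$ and $\lambda=2$.

## 4. CONSTRUCTION OF FUNCTIONS

As in [1, Section 4], we obtain the data functions by extension and truncation. Here the truncation levels are themselves functions, which lets us prescribe two residuals at once. For $\alpha\le\beta$, write

$$[t]_\alpha^\beta:=\min\{\max\{t,\alpha\},\beta\},$$

and apply this operation pointwise to functions.

**PROPOSITION 19.** *Let $g,p\in C_0(T)$, let $X,Y\subset T$ be compact, and let $\sigma:X\cup Y\to\{-1,1\}$ be continuous. Suppose that $A,B\ge0$ and*

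$$\sigma(p-g)\le A\ \text{ on }Y,\qquad\sigma(g-p)\le B\ \text{ on }X.$$

*Then there are $f,h\in C_0(T)$ and $d,e>0$ such that*

$$\|f-g\|\le d,\qquad f-g=d\sigma\ \text{ on }X,$$

$$\|h-p\|\le e,\qquad h-p=e\sigma\ \text{ on }Y,$$

$$\|f-h\|\le(A+B)/2,\qquad\|h-g\|\le e+A.$$

PROOF. Put $v=p-g$ and $\epsilon=(A+B)/2$. Choose $e>\|v\|+B$, and set

$$d:=e+A-\epsilon=e+\epsilon-B>0.$$

By Urysohn's Lemma, there is $s\in C_0(T)$ with $\|s\|\le1$ and $s=\sigma$ on $X\cup Y$. Define the continuous functions

$$f:=g+[ds]_{v-e-\epsilon}^{v+e+\epsilon},\qquad h:=p+[es]_{f-p-\epsilon}^{f-p+\epsilon}.$$

The first truncation interval contains $0$, so $|f-g|\le d|s|$. Thus $f\in C_0(T)$ and $\|f-g\|\le d$.

We also have $|f-p|\le e+\epsilon$, so the second truncation interval meets $[-e,e]$. It follows that $|h-p|\le e$. By construction $|h-f|\le\epsilon$, and hence $|h-g|\le d+\epsilon=e+A$. Since $h-p$ lies between $es$ and $f-p$, the function $h$ belongs to $C_0(T)$.

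On $X\cup Y$,

$$\sigma(f-g)=\min\{d,\ \sigma v+e+\epsilon\}.$$

On $X$ this equals $d$, because $\sigma v\ge-B$ there. On $Y$ we have $d-\sigma v\ge d-A=e-\epsilon$, so

$$\sigma(f-p)=\min\{d-\sigma v,\ e+\epsilon\}\in[e-\epsilon,e+\epsilon].$$

Thus $e\sigma$ lies in the second truncation interval on $Y$, and $h-p=e\sigma$ there. ∎

**PROPOSITION 20.** *Let $G$ be polyhedral, and let $F$ be a face of $G$.*

(a) *If $\nu\in N_F$ is a circuit of $V_F$ and $y\in S_\nu$, then $\kappa\ge\|\nu^y\|/|\nu_y|$.*

(b) *If $(\mu,\nu,y)$ is admissible for $F$, then $\lambda\ge\|a(\mu,\nu,y)\|$.*

PROOF. We may assume that the right sides are positive. Given $v\in V_F$, take $p$ in the relative interior of $F$ and $g=p-tv\in F$ with $t>0$ small. Members of $N_F$ are normal at both points, and the quotients in (5) do not depend on $t$. So it suffices to construct a suitable $v$ to take the place of $p-g$.

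(a) Since $\nu$ is a circuit, every function on $S_\nu$ annihilated by $\nu$ is the restriction of an element of $V_F$. Choose $v\in V_F$ with

$$\sigma_\nu v=1\ \text{ on }S_\nu\setminus\{y\},\qquad\sigma_\nu(y)v(y)=-\|\nu^y\|/|\nu_y|.$$

Then $m_\nu(v)=1$ and $m_\nu(-v)=\|\nu^y\|/|\nu_y|$.

(b) Let $R$, $\sigma$ and $a$ be as in (17). Choose $\phi:R\to\{-1,1\}$ with $a(\phi)=-\sigma(y)\|a\|$, and put $c:=\mu(\phi)\in[-1,1]$. The function $\phi-c\sigma$ is annihilated by $\mu$. By admissibility, it is the restriction to $R$ of some $v\in V_F$. By (17),

$$\sigma(y)v(y)=\sigma(y)\,a(\phi-c\sigma)=-\|a\|.$$

On $R$ we have $-1-c\le\sigma v\le1-c$. Therefore

$$m_\nu(-v)\ge\|a\|,\qquad m_\nu(v)\le1-c,\qquad m_\mu(-v)\le1+c,$$

and the second quotient in (5) is at least $\|a\|$. ∎
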